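\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Part}{\mathcal P}
\newcommand{\PROB}{\mathbb P}
\newcommand{\EXP}{\mathbb E}
\newcommand{\IND}{\mathbb I}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A short proof of the universal consistency\\
of a prototype rule in metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gy\"orfi and Weiss that the
prototype rule Proto-NN is universally strongly consistent in every
separable metric space, both for multiclass classification and for
bounded regression. The hypotheses are unchanged. The rule has the least
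empirical loss among finitely many labelings of its cells, so it is enough
to exhibit one good labeling. We obtain one by shrinking the Bayes decision
regions to closed sets and giving each prototype the label of the nearest
of these sets. The same argument covers regression, since a cell average
rounded to a grid is an exact least squares fit over that grid. We also
shorten the proof of the extension to unbounded labels.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a random pair $(X,Y)$ in which $X$ has distribution $\mu$ on the
Borel sets of a separable metric space $(\X,\rho)$. In classification, $Y$
belongs to $\Y=\{1,\dots,M\}$, and a Borel map $g:\X\to\Y$ is judged by
\[
L(g)=\PROB\{g(X)\ne Y\}.
\]
The least possible value $L^*$ is attained by a Bayes decision $g^*$, which
picks a most probable label given $X=x$. In regression, $\Y$ is an interval
of the real line and the target is
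\[
f(x)=\EXP\{Y\mid X=x\}.
\]
The data $(X_1,Y_1),(X_2,Y_2),\dots$ are independent and distributed as
$(X,Y)$. A classifier $g_n$ built from the first $n$ pairs is
\emph{universally strongly consistent} if $L(g_n)\to L^*$ almost surely,
whatever the distribution. For an estimate of $f$, the corresponding
requirement is almost sure convergence in the norm $\|\cdot\|_p$ of
$L^p(\mu)$.

In $\mathbb R^d$, universal consistency goes back to the work of
\citet{St77} on nearest neighbor rules. Strong consistency for
data-dependent partitions of $\mathbb R^d$ with shrinking cells was proved
by \citet{LuNo96} and \citet{No96}. In a general separable metric space the
$k$-nearest neighbor rule can be inconsistent \citep{CeGu06}.
Nevertheless, \citet{HKSW21} proved that the compression-based rule OptiNet
is universally strongly consistent in all such spaces. \citet{GyWe21} then
reached the same conclusion for a plainer rule, Proto-NN, which takes
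majority votes in the Voronoi cells of a random sample.

Their proof is the simplest that we know of. It is the argument to which
\citet{GKW26} refer in treating a locally private version of the rule.
\citet{GPWW26} point out that cell averages satisfy Stone's domination
condition without any assumption on dimension. That condition serves to
prove convergence in the mean, and for almost sure convergence they quote
the original theorems.

In this paper we reprove the three consistency results of \citet{GyWe21}.
Bounded regression (Theorem~\ref{thm:reg}) and classification
(Theorem~\ref{thm:class}) are both read off from a single lemma on
predictors with finitely many values. The extension to unbounded labels
(Theorem~\ref{thm:unb}) takes one further tail bound. We do not treat their
rates of convergence, which concern two other rules.
Section~\ref{sec:results} contains the statements and a comparison with
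earlier arguments, and Section~\ref{sec:proofs} contains the proofs.

\section{Strong consistency of Proto-NN}
\label{sec:results}

The \emph{prototypes} $X'_1,X'_2,\dots$ are drawn from $\mu$, independently
of each other and of the data. Assign each $x\in\X$ to its nearest
prototype among $X'_1,\dots,X'_m$, using the smallest index in case of a
tie, and call this prototype $T_m(x)$. The points assigned to the same
prototype form a \emph{cell}. This gives a partition $\Part_m$ of $\X$ into
at most $m$ Borel cells.

For sample size $n$ we use $m=m_n$ prototypes. Let $N(A)$ be the number of
indices $i\le n$ with $X_i\in A$, and let $\sum_{X_i\in A}$ denote the sum
over these indices. For $x\in A\in\Part_m$, the Proto-NN regression
estimate and classifier are
\[
f_n(x)=\frac1{N(A)}\sum_{X_i\in A}Y_i
\qquad\text{and}\qquad
\tilde g_n(x)=\argmax_{j\in\Y}\sum_{X_i\in A}\IND_{\{Y_i=j\}}.
\]
Here $f_n(x)=0$ if $N(A)=0$, and tied votes are settled by any fixed rule.

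The next two statements are Theorem~3 and Corollary~4 of \citet{GyWe21}.
They state the first for $p=1$; for bounded labels all finite $p$ are
equivalent.

\begin{theorem}
\label{thm:reg}
Suppose that $\X$ is separable, $m_n\to\infty$ and $m_n/n\to0$. Whenever
$Y$ is bounded and $1\le p<\infty$,
\[
\|f_n-f\|_p\to0\qquad\text{a.s.}
\]
\end{theorem}

\begin{theorem}
\label{thm:class}
Suppose that $\X$ is separable, $m_n\to\infty$ and $m_n/n\to0$. For every
distribution on $\X\times\{1,\dots,M\}$,
\[
L(\tilde g_n)\to L^*\qquad\text{a.s.}
\]
\end{theorem}

For unbounded labels, Gy\"orfi and Weiss discard the cells holding few
observations and use
\[
f_n^t(x)=f_n(x)\,\IND_{\{N(A)\ge\log n\}},\qquad x\in A\in\Part_m.
\]
The following is their Theorem~5 together with its $L^p$ version.

\begin{theorem}
\label{thm:unb}
Suppose that $\X$ is separable, $m_n\to\infty$ and $m_n\log n/n\to0$.
Whenever $1\le p<\infty$ and $\EXP\{|Y|^p\}<\infty$,
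\[
\|f_n^t-f\|_p\to0\qquad\text{a.s.}
\]
\end{theorem}

If $\X$ is not separable but $\mu$ is concentrated on a separable subspace,
the theorems apply to that subspace. \citet{HKSW21} showed that a metric
space has a universally consistent classifier exactly when every Borel
probability measure on it is so concentrated. As Gy\"orfi and Weiss
observed, Theorem~\ref{thm:class} therefore extends to all such spaces.
This characterization plays no part in the proofs below.

\paragraph{Comparison with the original proof.}
\citet{GyWe21} place between $f_n$ and $f$ the function obtained by
averaging $f$ over each cell with respect to $\mu$. On one side, they
compare empirical and true ratios and reduce their difference to the
deviations of two empirical measures over all unions of cells. On the other
side, they import a lemma of \citet{HKSW21} on Lipschitz approximation, use
that cell averaging contracts $L^1$, and bound a double integral on each
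cell. A plug-in inequality then leads to classification.

These steps are not needed here. We never average $f$ over a cell, and we
never estimate the distance between two points of a cell. Our one
approximation is that of a Borel set by a closed subset, the elementary
fact from which Lipschitz approximation is usually derived. The two proofs
share Hoeffding's inequality with a union bound, and the convergence
$T_m(x)\to x$ of \citet{CoHa67}, whose short proof we include. For
Theorem~\ref{thm:unb}, the original proof invokes a general theorem of
\citet{Gy91} and checks its two conditions by separate large deviation
arguments. We keep the truncation idea behind that theorem
\citep[see also][Chapter~23]{GKKW02}, and carry it out directly from the
single inequality \eqref{eq:mass}.

\paragraph{Sources of the method.}
Viewing a prototype rule as an empirical risk minimizer is classical, as is
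the union bound for a finite class of rules; see
\citet[Chapters~8 and~19]{DGL96}. The empirical optimality of majority
votes is also used in the analysis of OptiNet. It is well known that cell
averages are least squares fits. Cellwise loss minimization with a
discretized label space appears in \citet{CoKo22} and, as we recall it, in
a preprint of \citet{GHL26} that we were unable to consult. In our argument
the discretization is a device of the proof and the estimate is not
altered. What we contribute is the combination of this viewpoint with the
labeling \eqref{eq:h} and the rounding step \eqref{eq:ls}.

\section{Proof of strong consistency}
\label{sec:proofs}

Apart from basic measure theory and probability, we use two textbook facts.
\begin{itemize}
\item[(A)] For a Borel probability measure $\mu$ on a metric space, a Borel
set $B$ and $\eps>0$, there is a closed set $F\subseteq B$ with
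$\mu(B\setminus F)\le\eps$ \citep[Theorem~1.1]{Bi99}. Indeed, the sets that
can be approximated in measure by closed sets from inside and by open sets
from outside form a $\sigma$-field containing the closed sets.
\item[(B)] If $Z_1,\dots,Z_n$ are i.i.d.\ with values in $[-1,1]$ and mean
at least $\eps>0$, then $\PROB\{Z_1+\dots+Z_n\le0\}\le e^{-n\eps^2/2}$
\citep{Ho63}.
\end{itemize}

We begin by fixing the prototypes. Take a countable base of the topology of
$\X$. With probability one, every base set of positive measure contains a
prototype. Moreover, $\mu$-almost every $x$ lies in no base set of measure
zero, and then every neighborhood of $x$ contains a prototype. Hence almost
every sequence of prototypes satisfies
\begin{equation}
\label{eq:near}
\lim_{m\to\infty}T_m(x)=x\qquad\text{for $\mu$-almost all }x.
\end{equation}
By independence and Fubini's theorem, it is enough to prove the theorems
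for each such sequence. From now on the prototypes and the cells are
nonrandom, and \eqref{eq:near} holds.

\begin{lemma}
\label{lem}
Let $V$ be a finite set, let $\lambda:V\times\Y\to[0,1]$ be measurable, and
put $R(g)=\EXP\{\lambda(g(X),Y)\}$ for Borel $g:\X\to V$. Suppose that on
each cell $A\in\Part_{m_n}$ the rule $g_n$ is constant, with a value
$v\in V$ that minimizes $\sum_{X_i\in A}\lambda(v,Y_i)$. If $m_n\to\infty$
and $m_n/n\to0$, then for every Borel $g:\X\to V$,
\[
\limsup_{n\to\infty}R(g_n)\le R(g)\qquad\text{a.s.}
\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem}.}
Fix $\eps>0$. By (A), there are closed sets $F_v\subseteq\{g=v\}$,
$v\in V$, whose union $F$ has $\mu(F)\ge1-\eps$. Label each cell by the
closed set nearest to its prototype:
\begin{equation}
\label{eq:h}
h_m(x)=\argmin_{v\in V}\rho(T_m(x),F_v),
\end{equation}
where $\rho(z,\emptyset)=\infty$ and ties follow a fixed order on $V$.
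If $x\in F_v$ and $T_m(x)\to x$, then $\rho(T_m(x),F_w)\to\rho(x,F_w)$ for
each $w\in V$. The limit is zero for $w=v$. It is positive for $w\ne v$,
because $F_w$ is closed and does not contain $x$. Thus $h_m(x)=v=g(x)$ for
large $m$. By \eqref{eq:near} and dominated convergence,
$\mu(F\cap\{h_m\ne g\})\to0$, so that for large $m$,
\begin{equation}
\label{eq:good}
R(h_m)\le R(g)+\mu\{h_m\ne g\}\le R(g)+2\eps.
\end{equation}

Let $m=m_n$. At most $|V|^m$ functions $u:\X\to V$ are constant on the
cells. Both $h_m$ and $g_n$ are among them, and by its definition $u=g_n$
satisfies
\[
\sum_{i=1}^n\bigl[\lambda(u(X_i),Y_i)-\lambda(h_m(X_i),Y_i)\bigr]\le0.
\]
By (B), a fixed $u$ with $R(u)\ge R(h_m)+\eps$ satisfies this inequality
with probability at most $e^{-n\eps^2/2}$. Therefore
\[
\PROB\{R(g_n)\ge R(h_m)+\eps\}\le|V|^{m}e^{-n\eps^2/2},
\]
which is summable in $n$ since $m_n/n\to0$. The Borel--Cantelli lemma and
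\eqref{eq:good} give $\limsup_nR(g_n)\le R(g)+3\eps$ a.s. Let
$\eps\downarrow0$ along a sequence. \qed

\paragraph{Proof of Theorem~\ref{thm:reg}.}
After rescaling, $Y$, $f$ and $f_n$ take values in $\Y=[-1/2,1/2]$. Fix
$\eps>0$ and a finite set $V\subset\Y$ that comes within $\eps$ of every
point of $\Y$. Let $q(t)$ be the point of $V$ nearest to $t$, the smaller
one if there are two. Take $\lambda(v,y)=(v-y)^2$, so that
\[
R(g)=\|g-f\|_2^2+\EXP\{(f(X)-Y)^2\}.
\]
If $a$ is the value of $f_n$ on a cell $A$, then, even when $N(A)=0$,
\begin{equation}
\label{eq:ls}
\sum_{X_i\in A}(v-Y_i)^2=N(A)(v-a)^2+\sum_{X_i\in A}(a-Y_i)^2.
\end{equation}
This is minimized over $V$ by $v=q(a)$. So Lemma~\ref{lem} applies to
$g_n=q\circ f_n$, and with $g=q\circ f$ it yields
\[
\limsup_n\|f_n-f\|_2
\le\eps+\limsup_n\|q\circ f_n-f\|_2
\le\eps+\|q\circ f-f\|_2\le2\eps\qquad\text{a.s.}
\]
Hence $\|f_n-f\|_2\to0$ a.s. Since $|f_n-f|\le1$, the same holds for every
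finite $p\ge1$. \qed

\paragraph{Proof of Theorem~\ref{thm:class}.}
Apply Lemma~\ref{lem} with $V=\Y$, $\lambda(v,y)=\IND_{\{v\ne y\}}$,
$g_n=\tilde g_n$ and $g=g^*$. It gives $\limsup_nL(\tilde g_n)\le L^*$
a.s., while $L(\tilde g_n)\ge L^*$ always. \qed

\paragraph{Proof of Theorem~\ref{thm:unb}.}
For a cell $A$, the count $N(A)$ is binomial, so
\[
\EXP\{e^{-N(A)}\}=\bigl(1-(1-e^{-1})\mu(A)\bigr)^n\le e^{-n\mu(A)/2}.
\]
Markov's inequality gives $\PROB\{n\mu(A)>2N(A)+6\log n\}\le n^{-3}$. As
$\sum_nm_nn^{-3}<\infty$, the Borel--Cantelli lemma shows that almost
surely, for all large $n$,
\begin{equation}
\label{eq:mass}
n\mu(A)\le8\max\{N(A),\log n\}\qquad\text{for every }A\in\Part_{m_n}.
\end{equation}

Fix an integer $c\ge1$ and write $Y=U+W$ with $U=Y\IND_{\{|Y|\le c\}}$.
Split each $Y_i=U_i+W_i$ in the same way. Let $u,w$ be the regression
functions of $U,W$, and let $u_n,w_n$ be their Proto-NN estimates. If $G_n$
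is the union of the cells with $N(A)\ge\log n$, then
\[
f_n^t-f=(u_n-u)-u_n\IND_{G_n^c}+w_n\IND_{G_n}-w.
\]
We bound the four terms on an event of probability one.
Theorem~\ref{thm:reg} gives $\|u_n-u\|_p\to0$. By \eqref{eq:mass}, for
large $n$,
\[
\|u_n\IND_{G_n^c}\|_p^p\le c^p\mu(G_n^c)\le 8c^p\,\frac{m_n\log n}{n}\to0.
\]
By Jensen's inequality, \eqref{eq:mass} and the strong law of large
numbers,
\[
\|w_n\IND_{G_n}\|_p^p
\le\sum_{A:\,N(A)\ge\log n}\frac{\mu(A)}{N(A)}\sum_{X_i\in A}|W_i|^p
\le\frac8n\sum_{i=1}^n|W_i|^p\to8\,\EXP\{|W|^p\}.
\]
Finally, $\|w\|_p^p\le\EXP\{|W|^p\}$ by the conditional Jensen inequality.
Altogether,
\[
\limsup_n\|f_n^t-f\|_p
\le9\bigl(\EXP\{|Y|^p\IND_{\{|Y|>c\}}\}\bigr)^{1/p}\qquad\text{a.s.},
\]
and the right side tends to zero as $c\to\infty$. \qed

\begin{thebibliography}{99}

\bibitem[Billingsley(1999)]{Bi99}
P.~Billingsley.
\emph{Convergence of Probability Measures}. Wiley, second edition, 1999.

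\bibitem[C\'erou and Guyader(2006)]{CeGu06}
F.~C\'erou and A.~Guyader.
Nearest neighbor classification in infinite dimension.
\emph{ESAIM: Probability and Statistics}, 10:340--355, 2006.

\bibitem[Cohen and Kontorovich(2022)]{CoKo22}
D.~T. Cohen and A.~Kontorovich.
Metric-valued regression. arXiv:2202.03045, 2022.

\bibitem[Cover and Hart(1967)]{CoHa67}
T.~M. Cover and P.~E. Hart.
Nearest neighbor pattern classification.
\emph{IEEE Transactions on Information Theory}, 13(1):21--27, 1967.

\bibitem[Devroye et~al.(1996)]{DGL96}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi.
\emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem[Gy\"orfi(1991)]{Gy91}
L.~Gy\"orfi.
Universal consistencies of a regression estimate for unbounded regression
functions. In G.~Roussas, editor, \emph{Nonparametric Functional Estimation
and Related Topics}, pages 329--338. Kluwer, 1991.

\bibitem[Gy\"orfi and Weiss(2021)]{GyWe21}
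L.~Gy\"orfi and R.~Weiss.
Universal consistency and rates of convergence of multiclass prototype
algorithms in metric spaces.
\emph{Journal of Machine Learning Research}, 22(151):1--25, 2021.
arXiv:2010.00636.

\bibitem[Gy\"orfi et~al.(2002)]{GKKW02}
L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk.
\emph{A Distribution-Free Theory of Nonparametric Regression}.
Springer, 2002.

\bibitem[Gy\"orfi et~al.(2026a)]{GHL26}
L.~Gy\"orfi, P.~Humbert, and B.~Le~Bars.
Metric space valued Fr\'echet regression. Preprint, 2026a.
Cited from memory.

\bibitem[Gy\"orfi et~al.(2026b)]{GKW26}
L.~Gy\"orfi, M.~Kroll, and H.~Walk.
On public and private binary classification with metric space valued
predictors. arXiv:2605.31184, 2026b.

\bibitem[Gy\"orfi et~al.(2026c)]{GPWW26}
L.~Gy\"orfi, V.~G. Pestov, H.~Walk, and R.~Weiss.
On $k$-nearest-neighbor regression in metric spaces.
arXiv:2610.41896, 2026c.

\bibitem[Hanneke et~al.(2021)]{HKSW21}
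S.~Hanneke, A.~Kontorovich, S.~Sabato, and R.~Weiss.
Universal Bayes consistency in metric spaces.
\emph{The Annals of Statistics}, 49(4):2129--2150, 2021.

\bibitem[Hoeffding(1963)]{Ho63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Lugosi and Nobel(1996)]{LuNo96}
G.~Lugosi and A.~Nobel.
Consistency of data-driven histogram methods for density estimation and
classification. \emph{The Annals of Statistics}, 24(2):687--706, 1996.

\bibitem[Nobel(1996)]{No96}
A.~Nobel.
Histogram regression estimation using data-dependent partitions.
\emph{The Annals of Statistics}, 24(3):1084--1105, 1996.

\bibitem[Stone(1977)]{St77}
C.~J. Stone.
Consistent nonparametric regression.
\emph{The Annals of Statistics}, 5(4):595--620, 1977.

\end{thebibliography}

\end{document}
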